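# Sparse Variational Methods and Deterministic Augmentation: A Proof by Two Null Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Matthews, Hensman, Turner and Ghahramani (2016) showed that sparse variational inference minimizes a Kullback-Leibler divergence between stochastic processes when the inducing variables are determined by the latent function. We give an elementary proof of their theorem on deterministic augmentation. It consists of checking that two rectangles of prior probability zero also have probability zero under the approximation, and it uses neither densities nor topology. A single calculation then gives the sparse variational objective and the equality of the augmented and unaugmented divergences, without the chain rule for relative entropy. The results hold on arbitrary measurable spaces. We finish with inducing points, interdomain variables and Cox processes.

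## 1 Introduction

The method of Titsias (2009) approximates a Gaussian process posterior by changing the distribution of a few inducing variables and keeping the prior conditional distribution of everything else. The inducing variables are themselves tuned during inference, so one needs to know that every choice of them aims at the same posterior.

To fix notation, let $f$ be a latent function on an index set $X$, with prior $P_X$, likelihood $L(Y|f)$, marginal likelihood $L(Y)$ and posterior $\hat P_X$. Let $u=h(f)$ be the inducing variables, with prior law $P_I$. The approximation $Q$ draws $u$ from a chosen law $Q_I\ll P_I$ and then draws $f$ from the prior conditional given $u$. The governing theorem of Matthews et al. (2016, Section 4.3.1) says that, on Polish spaces, $u$ is still given by $h(f)$ under $Q$. It extends the identity

$$
\mathcal{KL}[Q_X\|\hat P_X]=\mathcal{KL}[Q_I\|P_I]-\mathbb E_{Q_X}[\log L(Y|f)]+\log L(Y) \tag{1}
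$$

from point evaluations, treated in their Section 3.3 following Seeger (2003), to general $h$. We prove both the theorem and the identity.

We know of three earlier routes to the theorem. The original proof is a chain of nine equalities involving two Radon-Nikodym derivatives. A shorter route identifies the mixture of prior conditionals with the measure of density $(dQ_I/dP_I)\circ h$, after which the theorem follows by a change of variables. This identification appears in Wild and Wynne (2022), Nieman et al. (2022, Appendix C) and Baptista et al. (2026, Proposition 3.2). It needs the Radon-Nikodym theorem and the extension of the conditioning identity from sets to functions. The third route invokes a disintegration, in which almost every conditional measure is concentrated on its fibre $h^{-1}\{u\}$ (Chang and Pollard, 1997). That property is a theorem in its own right, and it can fail on general measurable spaces (Blackwell and Dubins, 1975; Seidenfeld et al., 2001).

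Our proof of the theorem needs none of these tools. Beyond the definitions, it uses only that a nonnegative function has zero integral exactly when it vanishes almost everywhere. Its ingredients are classical. Absolute continuity preserves almost sure equalities, a fact that Fritz et al. (2023) adopt as a definition, and testing a conditional distribution against one set at a time is the usual first step towards concentration on fibres. The observation here is that this first step already suffices. As a by-product the Polish assumption disappears. This is useful because $\mathbb R^X$ is not Polish for uncountable $X$, a difficulty raised by Wild and Wynne (2022).

For identity (1) a density is needed, since the divergence is defined through one. There we use the known density formula, which we prove, and expand a logarithm as Matthews et al. do. The saving in that part is that one calculation replaces their separate treatments of inducing points and augmentation and their use of the chain rule for divergences.

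We begin with a finite case in which the idea is visible. We then give the general definitions, prove the two results and apply them.

## 2 Finite sample space case

This section is motivation only. Suppose $f$ and $u$ take finitely many values, and write the prior $p(f,u)$ as a table with a column for each $u$. The relation $u=h(f)$ says that certain entries are zero. Passing to

$$
q(f,u)=p(f|u)\,q(u)
$$

rescales the nonzero columns, while absolute continuity keeps the zero columns at zero. Every zero entry survives, so $u=h(f)$ under $q$.

On a general space individual entries carry no information. However, any set $B$ of inducing values gives a table with four entries:

| Prior probability | $u\in B$ | $u\notin B$ |
|---|---|---|
| $h(f)\in B$ | $P_I(B)$ | $0$ |
| $h(f)\notin B$ | $0$ | $P_I(B^c)$ |

The general proof shows that these two zeros survive.

## 3 General sample space case

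### 3.1 The $\mathcal{KL}$-divergence

For probability measures $\mu$ and $\eta$, define $\mathcal{KL}[\mu\|\eta]=\mathbb E_\mu[\log(d\mu/d\eta)]$ if $\mu\ll\eta$, and $+\infty$ otherwise. If $\mu$ and $\eta$ have densities $a$ and $b$ with respect to a common probability measure, the definition takes the familiar form

$$
\mathcal{KL}[\mu\|\eta]=\mathbb E_\mu[\log(a/b)], \tag{2}
$$

where $\log(a/0)=+\infty$. Indeed, $a>0$ holds $\mu$-almost surely, and the negative part of the integrand is at most $b/a$, whose $\mu$-expectation is at most one. If $\mu(b=0)=0$, then $(a/b)1_{\{b>0\}}$ is a version of $d\mu/d\eta$. Otherwise both sides are infinite.

### 3.2 The posterior and the approximation

Let $(\Omega_X,\mathcal F_X)$ and $(\Omega_I,\mathcal F_I)$ be arbitrary measurable spaces, with points $f$ and $u$. Throughout, $A\in\mathcal F_X$ and $B\in\mathcal F_I$. The prior $P$ is a probability measure on the product space, and subscripts $X$ and $I$ denote marginals.

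The likelihood is any measurable function $f\mapsto L(Y|f)\in[0,\infty)$ such that $L(Y)=\mathbb E_{P_X}[L(Y|f)]$ is positive and finite. The augmented and original posteriors are given by Bayes' formula:

$$
\frac{d\hat P}{dP}(f,u)=\frac{d\hat P_X}{dP_X}(f)=\frac{L(Y|f)}{L(Y)}. \tag{3}
$$

For each $A$, let $P_{X|I}(A|\cdot)$ be a version of the prior conditional probability of $A$ given $u$, taken to be $1$ when $A=\Omega_X$. Thus it is a nonnegative measurable function with

$$
P(A\times B)=\int_B P_{X|I}(A|u)\,dP_I(u)\qquad\text{for all }B. \tag{4}
$$

Such functions always exist. A regular conditional distribution, as used by Matthews et al., is one choice, but we do not require regularity.

Given a probability measure $Q_I\ll P_I$, the approximation is a probability measure $Q$ satisfying

$$
Q(A\times B)=\int_B P_{X|I}(A|u)\,dQ_I(u)\qquad\text{for all }A,B. \tag{5}
$$

## 4 Augmented index sets

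### 4.1 Marginal consistency alone does not suffice

As Matthews et al. showed, having the correct marginal $P_X$ does not make the augmented and original divergences equal. For an example, take $P=P_X\otimes P_I$ and a constant likelihood. Then $Q=P_X\otimes Q_I$, so $\mathcal{KL}[Q_X\|\hat P_X]=0$, whereas $\mathcal{KL}[Q\|\hat P]=\mathcal{KL}[Q_I\|P_I]$.

From now on we assume that the augmentation is *deterministic*: for some measurable $h:\Omega_X\to\Omega_I$,

$$
P(A\times B)=P_X\big(A\cap h^{-1}(B)\big)\qquad\text{for all }A,B. \tag{6}
$$

### 4.2 The theorem on deterministic augmentation

**Theorem 1.** *Assume (4), (5), (6) and $Q_I\ll P_I$. Then*

$$
Q(A\times B)=Q_X\big(A\cap h^{-1}(B)\big)\qquad\text{for all }A,B. \tag{7}
$$

*Proof.* Every $P$-null rectangle is $Q$-null: if the integral in (4) is zero, its integrand vanishes $P_I$-almost everywhere on $B$, hence $Q_I$-almost everywhere on $B$, so the integral in (5) is zero.

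Now fix $B$ and put $C=h^{-1}(B)$. By (6), the rectangles $C\times B^c$ and $C^c\times B$ are $P$-null, and therefore $Q$-null. Outside them, $u\in B$ if and only if $f\in C$. Hence

$$
Q(f\in A,\ u\in B)=Q(f\in A,\ f\in C)=Q_X(A\cap C).\qquad\blacksquare
$$

Equation (7) contains both conclusions of the original theorem. Taking $A=\Omega_X$ gives the push forward property

$$
Q_I(B)=Q_X\big(h^{-1}(B)\big).
$$

Writing the right side of (7) as $\int_A\delta_{h(f)}(B)\,dQ_X(f)$ gives the point measure property: $\delta_{h(f)}$ is a regular conditional distribution of $u$ given $f$ under $Q$.

### 4.3 The sparse variational objective

**Theorem 2.** *Assume (6), let $Q_I\ll P_I$, and put $r=dQ_I/dP_I$. There is exactly one probability measure $Q$ satisfying (5). Its marginal has density $dQ_X/dP_X=r\circ h$, and*

$$
\begin{aligned}
\mathcal{KL}[Q_X\|\hat P_X]&=\mathcal{KL}[Q\|\hat P]\\
&=\mathcal{KL}[Q_I\|P_I]-\mathbb E_{Q_X}[\log L(Y|f)]+\log L(Y).
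\end{aligned} \tag{8}
$$

*The first equality always holds in $[0,\infty]$. The second holds whenever its right side is defined, that is, involves no $\infty-\infty$.*

*Proof.* Equation (4) states that $\mathbb E_P[1_A(f)g(u)]=\int g(u)P_{X|I}(A|u)\,dP_I(u)$ for indicator functions $g$. By linearity and monotone convergence this holds for all measurable $g\ge0$. The choice $g=r1_B$ turns (5) into

$$
Q(A\times B)=\mathbb E_P[1_A(f)\,1_B(u)\,r(u)].
$$

Rectangles determine a probability measure, so the unique solution is $dQ=r(u)\,dP$. For the same reason, (6) and (7) say that $P$ and $Q$ are the laws of $(f,h(f))$ under $P_X$ and $Q_X$ respectively. Taking $B=\Omega_I$ therefore gives $dQ_X=r(h(f))\,dP_X$.

By (2) and (3),

$$
\mathcal{KL}[Q_X\|\hat P_X]
=\mathbb E_{Q_X}\!\left[\log\frac{r(h(f))\,L(Y)}{L(Y|f)}\right]
=\mathbb E_{Q}\!\left[\log\frac{r(u)\,L(Y)}{L(Y|f)}\right]
=\mathcal{KL}[Q\|\hat P].
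$$

Expanding the second logarithm and using $\mathbb E_Q[\log r(u)]=\mathcal{KL}[Q_I\|P_I]$ gives the last line of (8). $\blacksquare$

The right side of (8) is always defined when $\mathcal{KL}[Q_I\|P_I]$ is finite. In that case $\log r(u)$ is $Q$-integrable. The logarithm just expanded has integrable negative part by Section 3.1, and hence so does $-\log L(Y|f)$.

## 5 Examples

### 5.1 Inducing points

Let $X$ be any index set and give $\Omega_X=\mathbb R^X$ the product $\sigma$-algebra. For $Z\subseteq X$, let $h=\pi_Z$ be restriction to $Z$, so that $P_I=P_Z$ and $Q_I=Q_Z$. By Theorem 2, $Q_X$ is the measure with

$$
\frac{dQ_X}{dP_X}=\frac{dQ_Z}{dP_Z}\circ\pi_Z,
$$

which is how Matthews et al. define the approximation in their Section 3.3. If the likelihood depends only on the values $f_D$ at a set $D\subseteq X$, then (8) reads

$$
\mathcal{KL}[Q_X\|\hat P_X]=\mathcal{KL}[Q_Z\|P_Z]-\mathbb E_{Q_D}[\log L(Y|f_D)]+\log L(Y).
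$$

This is their equation (15). The set $Z$ need not lie in $D$, the set $D$ need not be finite, and the prior need not be Gaussian.

### 5.2 Interdomain variables

The inducing variables of Lázaro-Gredilla and Figueiras-Vidal (2009) have the form

$$
h_\theta(f)=\left(\int_X g_i(x,\theta)f(x)\,d\lambda(x)\right)_{i=1}^M.
$$

Both theorems apply on any path space where this map is measurable. For instance, if $X$ is a compact metric space, $\lambda$ is a Borel measure and each $g_i(\cdot,\theta)$ is $\lambda$-integrable, then $h_\theta$ is continuous on $\Omega_X=C(X)$. Neither $\hat P_X$ nor $L(Y)$ depends on $\theta$, so optimizing (8) over $\theta$ and $Q_I$ minimizes the divergence to one fixed posterior.

### 5.3 Cox processes

Let $m$ be a finite measure on $X$, let $\rho:\mathbb R\to(0,\infty)$ be measurable, and take a path space on which $(f,x)\mapsto f(x)$ is jointly measurable. A finite point pattern $Y$ has likelihood

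$$
L(Y|f)=\Big(\prod_{y\in Y}\rho(f(y))\Big)\exp\Big\{-\int_X\rho(f(x))\,dm(x)\Big\},
$$

which depends on the whole function. Suppose that $0<L(Y)<\infty$ and that each $\log\rho(f(y))$ is $Q_X$-integrable. Theorem 2 and Tonelli's theorem give

$$
\begin{aligned}
\mathcal{KL}[Q_X\|\hat P_X]={}&\mathcal{KL}[Q_I\|P_I]-\sum_{y\in Y}\mathbb E_{Q_X}[\log\rho(f(y))]\\
&+\int_X\mathbb E_{Q_X}[\rho(f(x))]\,dm(x)+\log L(Y).
\end{aligned}
$$

For point evaluations this is the objective that Matthews et al. derive in connection with Lloyd et al. (2015). It holds equally for interdomain variables.

## 6 Conclusion

A deterministic relation between two random elements can be expressed by saying that certain rectangles are null. Replacing one marginal by a law absolutely continuous with respect to it, while keeping the conditional, preserves null rectangles. These two facts prove the theorem on deterministic augmentation on arbitrary measurable spaces. The augmented and original divergences are then the expectation of the same logarithm, and expanding that logarithm gives the sparse variational objective.
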